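# Exact Oracle Thresholds for Capacitated Assortment Optimization under Regular Choice Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what a model-agnostic algorithm can guarantee for capacitated assortment optimization when it may query choice probabilities and assumes only that the choice model is regular. For prices in $[1,\rho]$, the best approximation factor attainable with polynomially many queries is $2+\ln\rho$, up to an arbitrarily small loss. This is exactly one more than without a capacity. Each further category capacity adds $1-\ln 2$, until the factor reaches the piecewise linear interpolation of $2+\log_2\rho$. One stochastic ascent algorithm attains all the constrained factors in expectation, and improving any of them on all regular models requires exponentially many queries. The algorithm uses item-level sales, and some such information is necessary. With polynomially many evaluations of total revenue alone, no algorithm guarantees more than an $O(\log n/\sqrt n)$ fraction of the optimum on all regular models with $n$ items, even at equal prices.

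## 1 Introduction

A seller with limited display space must decide which items to offer to customers who substitute among them. Most guarantees for this problem depend on a particular choice model. Since the right model is rarely known, one would like a single algorithm that works for all of them.

Deep Assortment Optimization (DAO; Anonymous, n.d.) pursues this goal. It trains a generator of assortments by stochastic subgradient steps on the Lovász extension of the revenue, and handles a capacity by a penalty. Its optimality bound contains the training error as an assumed quantity. This leaves two questions open. How much revenue can any model-agnostic method guarantee under a capacity? Do differences of revenue values carry enough information to attain that guarantee?

We answer both questions for *regular* choice models, in which enlarging the assortment never makes an existing option more likely, including the option to leave. Every random utility model is regular. Without constraints, revenue-ordered assortments approximate the optimum within $1+\ln\rho$ under regularity (Berbeglia & Joret, 2020). With a capacity, these assortments may be infeasible. The usual greedy analysis also fails, because regular demand need not be submodular.

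Define

$$
\Lambda(\rho):=\min_{h\in\mathbb Z_{\ge0}}\big(h+1+\rho\,2^{-h}\big).
$$

This function equals $2+\log_2\rho$ at powers of two and is linear between them. We prove that the following factors are optimal, up to an arbitrarily small loss, for algorithms that make polynomially many choice-probability queries to an arbitrary regular model.

| Constraint | Optimal factor | At $\rho=10$ |
|---|---|---|
| None (upper bound due to Berbeglia & Joret) | $1+\ln\rho$ | 3.30 |
| One capacity | $2+\ln\rho$ | 4.30 |
| $C\ge1$ category capacities, $\rho\ge2^{C-1}$ | $2+\ln\rho+(C-1)(1-\ln2)$ | 4.61 for $C=2$ |
| $C$ category capacities, $\rho<2^{C-1}$ | $\Lambda(\rho)$ | 5.25 |
| Matroid given by an integer matrix | $\Lambda(\rho)$ | 5.25 |

The paper makes three contributions.

1. We give one algorithm that attains every constrained entry of the table in expectation. It samples a feasible assortment and reinforces each item in proportion to its sales times its margin over a shadow price. With an extra additive error, one customer per iteration suffices.
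2. We match every entry with an exponential query lower bound.
3. We show that revenue evaluations alone, which are all that the DAO algorithm uses, lose a factor $\Omega(\sqrt n/\log n)$ on some regular models.

The lower bounds concern the full regular class. We do not claim them for random utility models or for parametric families such as mixed logit.

### 1.1 Literature Review

**Assortment optimization under general choice.** Berbeglia & Joret (2020) prove the factor $1+\ln\rho$ and show that their analysis of revenue-ordered assortments is tight. Aouad et al. (2018) prove NP-hardness of approximation within $\log^{1-\varepsilon}\rho$ for ranking-based models. We obtain the exact oracle threshold against all algorithms.

Under a capacity, the oracle-based methods of Jagabathula (2014) and Udwani (2023) have guarantees for structured classes such as the multinomial logit and Markov chain models. Feldman et al. (2026) assume a capacitated approximation algorithm as a primitive. We know of no earlier logarithmic guarantee for all regular models with a capacity.

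For random utility models, demand is submodular. Running the greedy algorithm (Nemhauser et al., 1978) at every price threshold then gives the factor $\frac e{e-1}(1+\ln\rho)$. Our factor is smaller once $\rho>e^{e-2}\approx2.05$, although we assume less.

**Learning in games.** We treat display slots as players who collect their own sales. At equal prices, the resulting factor 2 follows the familiar argument for valid utility games (Vetta, 2002) and its extension to no-regret play (Blum et al., 2008; Roughgarden, 2015). Kohli et al. (2013) use one bandit per slot for recommendation. Our update adapts exponential weights (Auer et al., 2002) and implicit exploration (Kocák et al., 2014). Subtracting a common amount from all prices is standard for logit models (Rusmevichientong et al., 2010).

Combining a factor 2 with price thresholds gives only $2(1+\ln\rho)$. Our contribution is the exact interaction between prices and capacities, in both the upper and the lower bounds.

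**Oracle lower bounds.** We hide a random set from typical queries, as in Mirrokni et al. (2008) and Vondrák (2013). The former also prove a square-root barrier for value queries to fractionally subadditive functions. Our constructions must in addition preserve regularity, and the main one must hide the entire vector of choice probabilities.

## 2 Preliminaries

### 2.1 Assortment Optimization

The items are $V=\{1,\dots,n\}$, with known prices $r_i\in[1,\rho]$. When $S\subseteq V$ is offered, item $i$ has expected sales $\mathbb P(i\mid S)\ge0$, which are zero for $i\notin S$. Demand and revenue are

$$
d(S):=\sum_{i\in S}\mathbb P(i\mid S),\qquad r(S):=\sum_{i\in S}r_i\,\mathbb P(i\mid S).
$$

**Definition 2.1 (Regularity).** The model is *regular* if, for all $S\subseteq S'$,

- (R1) $\mathbb P(i\mid S)\ge \mathbb P(i\mid S')$ for every $i\in S$;
- (R2) $d(S)\le d(S')$.

It is a *choice model* if also $d(V)\le1$. In that case (R2) is regularity of the no-purchase option. Our algorithm does not need $d(V)\le1$, whereas our hard instances satisfy it.

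### 2.2 Constraints and Feedback

A *$C$-category constraint* consists of sets $V_1,\dots,V_C$ covering $V$ and capacities $1\le K_c\le|V_c|$. The sets may overlap. An assortment is feasible if it can be partitioned into sets $S_c\subseteq V_c$ with $|S_c|\le K_c$. Write $K:=\sum_cK_c$. The case $C=1$ is the capacity constraint $|S|\le K$, and $C=0$ denotes the unconstrained problem.

Let $O$ be an optimal feasible assortment. Put $\mathrm{OPT}:=r(O)$ and $o_i:=\mathbb P(i\mid O)$. The thresholds are $\Gamma_0(\rho):=1+\ln\rho$ and

$$
\Gamma_C(\rho):=\min\big\{\Lambda(\rho),\ 2+\ln\rho+(C-1)(1-\ln2)\big\},\qquad C\ge1 .
$$

The second term attains the minimum when $\rho\ge2^{C-1}$, and the first does otherwise.

We distinguish three kinds of query at a set $S$.

- A *revenue query* returns $r(S)$.
- A *choice query* returns the vector $\xi=\mathbb P(\cdot\mid S)$.
- A *sampled query* returns a fresh random vector $\xi\in\{0,1\}^V$ with mean $\mathbb P(\cdot\mid S)$ and at most $L$ ones. A single customer corresponds to $L=1$.

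With choice queries put $M:=\max_i r(\{i\})$, and with sampled queries put $M:=\rho$. In both cases $r_i\xi_i\le M$ and $r_i\mathbb P(i\mid S)\le M$. We assume $M>0$, since otherwise every assortment is optimal. Computation is in real arithmetic, with exponentials.

## 3 Samplers and the Sales Gradient

Let $\mu_0$ be a distribution on a finite set $\mathcal N\subset\mathbb Z_+^V$ of count vectors, with $\mu_0(N)\ge e^{-D}$ for all $N\in\mathcal N$ and some $D\ge1$. Write $B=\{i:N_i\ge1\}$ for the support of $N$. We require that the feasible assortments are exactly the subsets of these supports, and that every singleton is feasible. For $\theta\in\mathbb R^V$ define

$$
\mu_\theta(N)\propto\mu_0(N)\,e^{\langle\theta,N\rangle},\qquad x(\theta):=\mathbb E_\theta N .
$$

**Definition 3.1 (Admissible sampler).** The sampler is *admissible* if the following hold for every $\theta$.

- (S1) $\ln\mathbb E_\theta e^{\langle v,N\rangle}\le\sum_ix_i(\theta)(e^{v_i}-1)$ for all $v\ge0$.
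- (S2) For every item $i$ and every nonnegative, nonincreasing function $h$ of $B\setminus\{i\}$,
$$
\mathbb E_\theta[\mathbf 1\{i\in B\}\,h]\ge x_i(\theta)\,\mathbb E_\theta[\mathbf 1\{i\notin B\}\,h].
$$

For a category constraint we use the *slot sampler*. Category $c$ has $K_c$ slots. Each slot independently draws $i\in V_c$ with probability proportional to $e^{\theta_i}$, and $N_i$ counts the draws of $i$.

**Lemma 3.2.** The slot sampler is admissible with $D=1+K\ln n$.

Fix a shadow price $\beta\ge0$ and let $w_i:=(r_i-\beta)^+$. Draw $N\sim\mu_\theta$, offer $S=\{i\in B:r_i>\beta\}$, and observe $\xi$. For an accuracy parameter $\gamma\in(0,\frac12]$, the *sales gradient* is

$$
g_i:=\frac{w_i\xi_i+\gamma M/n}{x_i(\theta)+\gamma/n},\qquad i\in V. \tag{1}
$$

This is not a gradient of the revenue. A Lovász subgradient charges an item for the sales it takes from other items, whereas (1) does not. Instead, (1) optimistically estimates the margin earned on the *entry sales*

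$$
q_i(S):=\mathbf 1\{i\notin S\}\,\mathbb P(i\mid S\cup\{i\}).
$$

**Lemma 3.3 (Optimism).** For a regular model and an admissible sampler, $\mathbb E_\theta\, g_i\ge w_i\,\mathbb E_\theta\, q_i(S)$.

Entry sales are useful because an assortment can displace no more demand than it serves.

**Lemma 3.4 (Displacement).** For a regular model and any random assortment $S$,

$$
\sum_{i\in O}\big(o_i-\mathbb E\,q_i(S)\big)^+\le\mathbb E\,d(S).
$$

## 4 Our Algorithm

Let $\mathcal G$ consist of the terms in $[0,\rho]$ of the sequence

$$
\beta_0=0,\qquad \beta_{j+1}=\beta_j+\gamma\max\{1,\beta_j\}.
$$

Then $|\mathcal G|=O((1+\ln\rho)/\gamma)$.

> **Algorithm 1: Margin-weighted sales ascent**
>
> **Input:** an admissible sampler, $\gamma\in(0,\frac12]$, and $T\ge2nD/\gamma^2$. Set $\eta=\gamma/(2nM)$.
>
> For each $\beta\in\mathcal G$, start from $\theta=0$ and repeat $T$ times:
> 1. Draw $N\sim\mu_\theta$ and query $S=\{i:N_i\ge1,\ r_i>\beta\}$.
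> 2. Compute $g$ by (1) and set $\theta\leftarrow\theta+\eta g$.
>
> **Output with choice queries:** the best among all singletons and all queried assortments.
>
> **Output with sampled queries:** a uniformly random iterate of the run with the largest observed revenue.

Every query is feasible, so no penalty or rounding is needed.

## 5 Performance Guarantees

### 5.1 Approximate Equilibrium

Let $\bar r_\beta$ be the expected average of $r(S)$ over the $T$ iterations of run $\beta$. Put

$$
R:=\max_{\beta\in\mathcal G}\bar r_\beta,\qquad R':=(1+3\gamma)R+4\gamma M .
$$

**Proposition 5.1.** Suppose the model is regular and the sampler is admissible. For every real $\beta\in(0,\rho]$ there are $\bar d\ge0$ and $\bar q\in\mathbb R_+^V$ such that

$$
\sum_{i\in O}(o_i-\bar q_i)^+\le\bar d, \tag{2}
$$

$$
\beta\bar d+\sum_iN_i\,(r_i-\beta)^+\,\bar q_i\le R'\qquad\text{for all }N\in\mathcal N. \tag{3}
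$$

Thus the algorithm's revenue pays for two things at once. It pays $\beta$ for each unit of displaced optimal demand, and it pays the margin on the entry sales of any feasible alternative.

### 5.2 Approximation Ratio

Let $W(p):=\sum_{i\in O:\,r_i>p}o_i$, so that $\mathrm{OPT}=\int_0^\rho W(p)\,dp$. The first consequence of Proposition 5.1 is that each doubling of the price contributes at most $R'$ to this integral.

**Lemma 5.2.** Under the assumptions of Proposition 5.1, $\int_\beta^{2\beta}W(p)\,dp\le R'$ for all $\beta\in(0,\rho]$. Consequently $d(O)\le2R'$ and $\mathrm{OPT}\le\Lambda(\rho)R'$.

With few categories this bound cannot be tight at every scale, because the same slots would have to be scarce at many different prices. The next inequality quantifies this and is the source of the constant $1-\ln2$.

**Lemma 5.3 (Cost of one category).** Let $a_1\ge\dots\ge a_k>0$ and $k\le\kappa$. There is a step function $p:(0,\infty)\to[0,\infty)$ such that

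$$
\sum_{i:\ a_i>\max\{p(y),\,1/y\}}\frac1{a_iy-1}\le\kappa\quad\text{for all }y>0,
$$

and

$$
\int_0^\infty\Big(p(y)-\frac1y\Big)^+dy\le1-\ln2 .
$$

**Theorem 5.4 (Main guarantee).** Consider a regular model with prices in $[1,\rho]$ and a $C$-category constraint with $C\ge1$. Let $\varepsilon\in(0,1)$. Run Algorithm 1 with the slot sampler and $\gamma=\varepsilon/7$.

(a) With choice queries and $T=\lceil2nD/\gamma^2\rceil$, the output satisfies

$$
\mathbb E\,r(\hat S)\ge\frac{1-\varepsilon}{\Gamma_C(\rho)}\,\mathrm{OPT}.
$$

The number of queries is $O\big(nK\log(2n)\,(1+\ln\rho)/\varepsilon^3\big)$.

(b) With sampled queries and $T=\lceil2\gamma^{-2}\max\{nD,\ L^2\ln(2|\mathcal G|)\}\rceil$, the output satisfies

$$
\mathbb E\,r(\hat S)\ge\frac{1-\varepsilon}{\Gamma_C(\rho)}\,\mathrm{OPT}-\varepsilon\rho .
$$

For single customers, the number of queries is that of (a) up to logarithmic factors.

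## 6 Extensions: Matroids and Stockouts

Lemma 5.2 uses only admissibility, so it applies to other samplers.

**Theorem 6.1.** Let $A$ be an integer matrix with $n$ columns, full row rank and no zero column. Suppose the feasible assortments are its linearly independent sets of columns. For every regular model with prices in $[1,\rho]$, both guarantees of Theorem 5.4 hold with factor $\Lambda(\rho)$, using a determinantal sampler with $D=1+\ln\det(AA^\top)$.

Here $D$ is polynomial in the encoding length of $A$. The class includes laminar constraints, such as a total capacity combined with nested category limits.

Regular models with non-submodular demand also arise from rational customers when items run out (Mahajan & van Ryzin, 2001). Suppose a seller stocks at most $K$ units of $n$ products. A finite random sequence of customers then arrives, and each buys her highest-ranked acceptable product still in stock. The number, order and rankings of the customers may have any joint distribution that does not depend on the stock.

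**Corollary 6.2.** In this setting, with prices in $[1,\rho]$, a number of independent simulated seasons polynomial in $n$, $K$, $\ln\rho$ and $1/\varepsilon$ suffices to find a stock with expected revenue at least

$$
\frac{1-\varepsilon}{2+\ln\rho}\,\mathrm{OPT}-\varepsilon\rho .
$$

For comparison, Aouad et al. (2019) obtain a factor $O(\log\rho)$ for i.i.d. customers whose number has an increasing failure rate. Sun & Udwani (2026) obtain a $(1-1/e)^2$ fraction for i.i.d. customers, an arbitrary distribution of their number, and equal prices. Those guarantees have no additive term.

## 7 Lower Bounds

In both results the algorithm knows the prices and the constraint. It may randomize, use unlimited computation and query infeasible sets.

**Theorem 7.1 (The factors are optimal).** Fix $C\ge0$, $\rho\ge1$ and $\varepsilon>0$. There is $c>0$ such that the following holds for infinitely many $n$. Every algorithm making at most $2^{cn}$ choice queries has

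$$
\mathbb E\,r(\hat S)\le\Big(\frac1{\Gamma_C(\rho)}+\varepsilon\Big)\mathrm{OPT}
$$

on some regular choice model with $n$ items, prices in $[1,\rho]$ and $C$ disjoint categories (no constraint if $C=0$).

Disjoint category constraints are represented by block-diagonal Vandermonde matrices of polynomial encoding length. Taking $C$ large therefore shows that Theorem 6.1 is optimal too.

**Theorem 7.2 (Revenue values are not enough).** Fix an integer $a\ge1$. Every algorithm making at most $n^a$ revenue queries has

$$
\mathbb E\,r(\hat S)\le O_a\!\Big(\frac{\log n}{\sqrt n}\Big)\,\mathrm{OPT}
$$

on some regular choice model with equal prices and capacity $K=\lfloor\sqrt n\rfloor$.

This covers DAO with any generator. It also covers score-function methods (Wijk et al., 2025) and local search whenever they receive only revenue values.

The exponent $1/2$ is sharp at equal prices. By (R1), revenue is subadditive, so the best singleton earns at least $\mathrm{OPT}/K$. By (R2) and subadditivity, the best block in a partition of $V$ into $\lceil n/K\rceil$ feasible blocks earns at least $\mathrm{OPT}/\lceil n/K\rceil$.

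## 8 Reproducibility Statement

The paper is theoretical and reports no experiments. Appendix A contains all proofs. Apart from elementary inequalities, we use the Azuma–Hoeffding bound in Theorem 5.4(b) and one theorem of Lyons (2003), stated in A.3, in Theorem 6.1.

## References

Anonymous. Deep assortment optimization. Manuscript under double-blind review, n.d.

A. Aouad, V. Farias, R. Levi, and D. Segev. The approximability of assortment optimization under ranking preferences. *Operations Research*, 66(6), 2018.

A. Aouad, R. Levi, and D. Segev. Approximation algorithms for dynamic assortment optimization models. *Mathematics of Operations Research*, 44(2), 2019.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

G. Berbeglia and G. Joret. Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. *Algorithmica*, 82(4), 2020.

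A. Blum, M. Hajiaghayi, K. Ligett, and A. Roth. Regret minimization and the price of total anarchy. In *STOC*, 2008.

J. Feldman, Y. Huang, and H. Zhang. Inventory and assortment optimization under general choice: A unified approximation framework. arXiv:2611.05708, 2026.

S. Jagabathula. Assortment optimization under general choice. SSRN 2512831, 2014.

T. Kocák, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. In *NeurIPS*, 2014.

P. Kohli, M. Salek, and G. Stoddard. A fast bandit algorithm for recommendation to users with heterogenous tastes. In *AAAI*, 2013.

R. Lyons. Determinantal probability measures. *Publications Mathématiques de l'IHÉS*, 98, 2003.

S. Mahajan and G. van Ryzin. Stocking retail assortments under dynamic consumer substitution. *Operations Research*, 49(3), 2001.

V. Mirrokni, M. Schapira, and J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In *EC*, 2008.

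G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14, 1978.

T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 62(5), 2015.

P. Rusmevichientong, Z.-J. M. Shen, and D. Shmoys. Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Operations Research*, 58(6), 2010.

S. Sun and R. Udwani. Dynamic assortment optimization under arbitrary demand distributions: The uniform price setting. arXiv:2611.18421, 2026.

R. Udwani. Submodular order functions and assortment optimization. In *ICML*, 2023.

A. Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. In *FOCS*, 2002.

J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 42(1), 2013.

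K. Wijk, R. Vinuesa, and H. Azizpour. SFESS: Score function estimators for $k$-subset sampling. In *ICLR*, 2025.

## A Proofs

### A.1 Proofs for Section 3

#### A.1.1 Proof of Lemma 3.2

At $\theta=0$, every sequence of draws has probability at least $n^{-K}$. Tilting by $e^{\langle\theta,N\rangle}$ gives the stated independent draws. The subsets of the possible supports are exactly the feasible assortments.

Let $I_\ell$ be the draw of slot $\ell$ and put $z_{\ell i}:=\Pr(I_\ell=i)$, so that $x_i=\sum_\ell z_{\ell i}$. Then

$$
\ln\mathbb E e^{\langle v,N\rangle}=\sum_\ell\ln\Big(1+\sum_iz_{\ell i}(e^{v_i}-1)\Big)\le\sum_ix_i(e^{v_i}-1),
$$

which is (S1).

For (S2), let $B_{-\ell}\subseteq B$ be the set drawn by the slots other than $\ell$. Decompose according to the first slot that draws $i$. By independence,

$$
\mathbb E[\mathbf 1\{i\in B\}h]=\sum_\ell z_{\ell i}\,\mathbb E\big[\mathbf 1\{I_k\ne i\text{ for all }k<\ell\}\,h(B_{-\ell}\setminus\{i\})\big].
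$$

Each expectation on the right is at least $\mathbb E[\mathbf 1\{i\notin B\}\,h(B\setminus\{i\})]$. ∎

#### A.1.2 Proof of Lemma 3.3

The claim is trivial if $w_i=0$. Otherwise $i\in S$ exactly when $i\in B$. By (R1), $h=\mathbb P(i\mid S\cup\{i\})$ is a nonincreasing function of $B\setminus\{i\}$. Thus (S2) gives $\mathbb E\xi_i\ge x_i\,\mathbb Eq_i(S)$. Also $M\ge w_i\,\mathbb Eq_i(S)$. Hence the expected numerator of (1) is at least $(x_i+\gamma/n)\,w_i\,\mathbb Eq_i(S)$. ∎

#### A.1.3 Proof of Lemma 3.4

For $A\subseteq O$ and any $S$, applying (R1), (R2) and (R1) in turn gives

$$
\sum_{i\in A}o_i\le d(A)\le d(A\cup S)\le d(S)+\sum_{i\in A}q_i(S).
$$

Take expectations and choose $A=\{i\in O:o_i>\mathbb Eq_i(S)\}$. ∎

### A.2 Proofs for Section 5

#### A.2.1 Proof of Proposition 5.1

Choose $\beta'\in\mathcal G$ with $0\le\beta-\beta'\le\gamma\max\{1,\beta'\}$. Consider run $\beta'$, with weights $w_i=(r_i-\beta')^+$. Let $\bar d$ and $\bar q_i$ be the expected time averages of $d(S)$ and $q_i(S)$. Lemma 3.4, applied to a uniformly random iterate, gives (2).

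For (3), put $Z(\theta):=\sum_N\mu_0(N)e^{\langle\theta,N\rangle}$. In any iteration,

$$
0\le(x_i+\gamma/n)\,g_i\le2M,
$$

so $\eta g_i\le1$. Using (S1) and $e^v-1\le v+v^2$ on $[0,1]$, we obtain

$$
\ln\frac{Z(\theta+\eta g)}{Z(\theta)}
\le\eta\sum_ix_ig_i+\eta^2\sum_ix_ig_i^2
\le\eta\big(\langle w,\xi\rangle+\gamma M\big)+2M\eta^2\sum_ig_i . \tag{4}
$$

Let $G$ be the sum of the $T$ vectors $g$, and let $G^*:=\max_{N\in\mathcal N}\langle N,G\rangle$. Every item occurs in some support, so $\sum_iG_i\le nG^*$. Moreover $Z(0)=1$ and $\ln Z(\eta G)\ge\eta G^*-D$.

Sum (4) over the iterations and divide by $\eta$. Since $2Mn\eta=\gamma$ and $D/\eta\le\gamma MT$,

$$
(1-\gamma)\,G^*\le\sum_{t=1}^T\langle w,\xi^t\rangle+2\gamma MT .
$$

Now take expectations. Every offered item has price above $\beta'$, so the expected time average of $\langle w,\xi^t\rangle$ is $\bar w:=\bar r_{\beta'}-\beta'\bar d$, which lies in $[0,R]$. By Lemma 3.3, for every $N\in\mathcal N$,

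$$
\sum_iN_iw_i\bar q_i\le\frac{\bar w+2\gamma M}{1-\gamma}\le\bar w+2\gamma R+4\gamma M .
$$

Offered prices are at least $\max\{1,\beta'\}$, so $(\beta-\beta')\bar d\le\gamma R$. Together with $(r_i-\beta)^+\le w_i$, this gives

$$
\beta\bar d+\sum_iN_i(r_i-\beta)^+\bar q_i\le\bar r_{\beta'}+3\gamma R+4\gamma M\le R'. \qquad ∎
$$

#### A.2.2 Proof of Lemma 5.2

Take $\bar d,\bar q$ from Proposition 5.1, and take $N\in\mathcal N$ whose support contains $O$. Since $o_i\le(o_i-\bar q_i)^++\bar q_i$,

$$
\begin{aligned}
\int_\beta^{2\beta}W
&=\sum_{i\in O}o_i\min\{\beta,(r_i-\beta)^+\}\\
&\le\beta\sum_{i\in O}(o_i-\bar q_i)^++\sum_{i\in O}(r_i-\beta)^+\bar q_i
\ \le\ R'.
\end{aligned}
$$

We have $W=d(O)$ on $[0,1)$, so the choice $\beta=\frac12$ gives $d(O)\le2R'$.

For an integer $h\ge0$, split $[0,\rho]$ at the points $\rho2^{-j}$ for $j=1,\dots,h+1$. The upper $h+1$ intervals contribute at most $R'$ each to $\int W$. The remaining interval contributes at most $\rho2^{-h-1}d(O)\le\rho2^{-h}R'$. Minimize over $h$. ∎

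#### A.2.3 Proof of Lemma 5.3

If $k=0$, take $p=0$. Otherwise put

$$
u_i(y):=\frac1{a_iy-1},\qquad F_j:=\sum_{i\le j}u_i,\qquad F_0:=0 .
$$

On $(1/a_j,\infty)$, the function $F_j$ decreases strictly from $\infty$ to $0$. Let $y_j$ be the point of this interval where $F_j(y_j)=\kappa$. Then $0=:y_0<y_1<\dots<y_k$. Define $p(y)=a_j$ on $(y_{j-1},y_j]$, and $p(y)=0$ for $y>y_k$.

*The sum.* If $y\in(y_{j-1},y_j]$, the sum in the lemma involves only indices below $j$, so it is at most $F_{j-1}(y)<\kappa$. If $y>y_k$, it is at most $F_k(y)<\kappa$.

*The integral.* The integrand vanishes outside the intervals

$$
J_j:=\big(\max\{y_{j-1},1/a_j\},\ y_j\big].
$$

On $J_j$ define

$$
t(y):=(a_jy-1)\big(\kappa-F_{j-1}(y)\big)>0,\qquad s(y):=j-1+t(y).
$$

Then $t$ tends to $0$ at the left endpoint, $t(y_j)=1$, and

$$
\sum_{i<j}u_i+t\,u_j=\kappa .
$$

Differentiate this identity, using $u_i'=-(u_i+u_i^2)/y$. Then apply Cauchy–Schwarz with weights $1,\dots,1,t$, whose sum is $s$:

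$$
s'\,u_j=\frac1y\Big(\kappa+\sum_{i<j}u_i^2+t\,u_j^2\Big)\ge\frac1y\Big(\kappa+\frac{\kappa^2}s\Big).
$$

Therefore, on $J_j$,

$$
a_j-\frac1y=\frac1{y\,u_j}\le\frac{s\,s'}{\kappa(\kappa+s)} .
$$

As $y$ crosses $J_j$, the variable $s$ increases from $j-1$ to $j$. Integrating and summing over $j$ yields

$$
\int_0^\infty\Big(p(y)-\frac1y\Big)^+dy
\le\int_0^k\frac{s\,ds}{\kappa(\kappa+s)}
\le\int_0^1\frac{v\,dv}{1+v}=1-\ln2 . \qquad ∎
$$

#### A.2.4 Proof of Theorem 5.4

We first prove

$$
\mathrm{OPT}\le\Gamma_C(\rho)\,R'. \tag{5}
$$

Lemma 5.2 gives the first term in the definition of $\Gamma_C$. For the second, partition $O$ into sets $O_c\subseteq V_c$ with $|O_c|\le K_c$. Apply Lemma 5.3 to the prices in $O_c$ with $\kappa=K_c$, obtaining a function $p_c$. For $y\ge1/\rho$, set

$$
\pi(y):=\max\{1/y,\ p_1(y),\dots,p_C(y)\},\qquad A:=\{i\in O:r_i>\pi(y)\}.
$$

Apply Proposition 5.1 at $\beta=1/y$, and put

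$$
\lambda_c:=K_c\max_{i\in V_c}(r_i-\beta)^+\bar q_i .
$$

The slot sampler can place all slots of each category on an item attaining this maximum. Hence (3) gives $\beta\bar d+\sum_c\lambda_c\le R'$. By Lemma 5.3,

$$
\sum_{i\in A\cap O_c}\bar q_i\le\frac{\lambda_cy}{K_c}\sum_{i\in A\cap O_c}\frac1{r_iy-1}\le\lambda_cy .
$$

Together with (2), this yields

$$
W(\pi(y))=\sum_{i\in A}o_i\le\bar d+y\sum_c\lambda_c\le yR'. \tag{6}
$$

Lay the items of $O$ along $[0,d(O))$ in order of decreasing price, giving item $i$ a half-open interval of length $o_i$. Let $\zeta(z)$ be the price at position $z$, and set $\zeta(z)=0$ for $z\ge d(O)$. Then $\mathrm{OPT}=\int_0^\infty\zeta$.

We have $\zeta\le\rho$ everywhere. By (6), $\zeta(yR')\le\pi(y)$ for $y\ge1/\rho$. By Lemma 5.2, $\zeta(yR')=0$ for $y\ge2$. Consequently,

$$
\begin{aligned}
\frac{\mathrm{OPT}}{R'}
&\le1+\int_{1/\rho}^2\Big[\frac1y+\sum_c\Big(p_c(y)-\frac1y\Big)^+\Big]dy\\
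&\le1+\ln(2\rho)+C(1-\ln2).
\end{aligned}
$$

The last expression equals $2+\ln\rho+(C-1)(1-\ln2)$, which proves (5).

*Part (a).* The output satisfies $\mathbb E\,r(\hat S)\ge\max\{R,M\}$. Thus $R'\le(1+7\gamma)\,\mathbb E\,r(\hat S)$, and (5) gives the guarantee. The algorithm makes $n+|\mathcal G|T$ queries.

*Part (b).* For run $\beta$, let $X_\beta$ be the average of $r(S)$ and let $Y_\beta$ be the average observed revenue. Their difference is an average of $T$ martingale differences bounded by $L\rho$. The Azuma–Hoeffding bound on moment generating functions gives

$$
\mathbb E\max_\beta|X_\beta-Y_\beta|\le L\rho\sqrt{2\ln(2|\mathcal G|)/T}\le\gamma\rho .
$$

The selected run maximizes $Y_\beta$, so

$$
\mathbb E\,r(\hat S)\ge\mathbb E\max_\beta X_\beta-2\gamma\rho\ge R-2\gamma\rho .
$$

By (5) with $M=\rho$, we have $R\ge(1-3\gamma)\mathrm{OPT}/\Gamma_C(\rho)-4\gamma\rho$. The claim follows. ∎

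### A.3 Proofs for Section 6

#### A.3.1 Proof of Theorem 6.1

For each column basis $B$, let $N=\mathbf 1_B$ and

$$
\mu_0(N)=\frac{\det(A_B)^2}{\det(AA^\top)} .
$$

These probabilities sum to one by Cauchy–Binet. Each is at least $e^{-D}$ because $A$ is integral. The tilt $\mu_\theta$ is the measure of the same form for $A\,\mathrm{diag}(e^{\theta_i/2})$. Its marginals can be computed, and samples drawn, by standard linear algebra.

Lyons (2003) proves that every such determinantal measure is negatively associated: nondecreasing functions of disjoint sets of coordinates have nonpositive covariance. Applying this repeatedly gives, for $v\ge0$,

$$
\mathbb Ee^{\langle v,N\rangle}\le\prod_i\big(1+x_i(e^{v_i}-1)\big),
$$

which implies (S1). Applying it to $N_i$ and $-h$ gives

$$
\mathbb E[N_ih]\ge x_i\,\mathbb Eh\ge x_i\,\mathbb E[(1-N_i)h],
$$

which is (S2). Lemma 5.2 now gives $\mathrm{OPT}\le\Lambda(\rho)R'$. The last two steps of A.2.4 apply unchanged. ∎

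#### A.3.2 Proof of Corollary 6.2

Create $K$ distinguishable units of each product. Extend each customer's ranking to units by breaking ties within a product in a fixed order. Let $\mathbb P(i\mid S)$ be the probability that unit $i$ sells when the initial stock is $S$.

Fix the customers, and compare two stocks $S\subseteq S'$. Let $U$ and $U'$ be the corresponding remaining stocks. The inclusion $U\subseteq U'$ is preserved by each arrival: if the customer's choice from $U'$ lies in $U$, she also chooses it from $U$. Hence a unit of $S$ that sells under $S'$ also sells under $S$, which gives (R1). A customer who buys from $U$ also buys from $U'$, which gives (R2).

One season is a sampled query with $L=K$. Apply Theorem 5.4(b) with $C=1$ to the $nK$ units. ∎

### A.4 Proofs for Section 7

Let $H$ be a uniformly random $k$-subset of an $\ell$-element set, and let $S$ be a fixed subset of size $s$. For every integer $h\ge1$, a union bound gives

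$$
\Pr(|S\cap H|\ge h)\le\binom sh\Big(\frac k\ell\Big)^h\le\Big(\frac{esk}{h\ell}\Big)^h. \tag{7}
$$

#### A.4.1 Proof of Theorem 7.1

The case $C=0$, $\rho=1$ is vacuous. In the other cases we build regular models one price level at a time. Dividing all sales by a common constant at the end turns them into choice models.

**Step 1: Adding a level.** Fix $\delta\in(0,1)$. Start with a regular model whose demand is at most $m$. Choose a price $p$, a mass $\Delta\in(0,m]$ and an integer $k\ge1$. Add a set $E$ of $\lceil12k/\delta\rceil$ new items at price $p$. A hidden set $H\subseteq E$ is either empty or has size $k$.

For an assortment $S$, put

$$
u:=\frac\Delta k\,|(S\cap E)\setminus H|,\qquad
t:=\frac\Delta k\,|S\cap H|,\qquad
z:=u+\min\{t,\ \delta(u+\Delta)\}.
$$

With $b:=(1+\delta)m$, define

$$
\alpha(z):=\min\Big\{1,\frac{b+\Delta}{z+\Delta}\Big\},\qquad
\psi(z):=\Big(1-\frac zb\Big)^+ .
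$$

Each offered new item has sales $(\Delta/k)\,\alpha(z)$. The sales of the old items are those of the old model, multiplied by $\psi(z)$. We verify three properties.

*(i) The new model is regular, with demand at most $m':=b+\Delta$.*

The load $z$ is nondecreasing in $u$ and $t$, and $\alpha,\psi$ are nonincreasing. This proves (R1).

If $f\in[0,m]$ is the old demand, the new demand is

$$
(u+t)\,\alpha(z)+\psi(z)f .
$$

View it as a continuous function of $u\ge0$, $t\in[0,\Delta]$ and $f$. It is nondecreasing in $f$.

Where $z\le b$, it equals $u+t+(1-z/b)f$. The load $z$ grows at rate at most $1+\delta$ in either $u$ or $t$, and $(1+\delta)f\le b$. So this expression is nondecreasing in both variables.

Where $z\ge b$, the demand equals

$$
m'\max\Big\{\frac{u+t}{u+t+\Delta},\ \frac{u+t}{(1+\delta)(u+\Delta)}\Big\}.
$$

Because $t\le\Delta$, both fractions are nondecreasing in $u$ and $t$, and both are at most one. This proves (R2). Letting $u$ grow shows that demand is at most $m'$ everywhere.

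*(ii) Suppose $H=\varnothing$, and the old items of $S$ earn at most $R_0$ in the old model. Then $S$ earns at most $\max\{R_0,pm'\}$. If $u\le b$, it earns at most $\max\{R_0,pb\}$.*

Here $z=u$. For $u\le b$, revenue is at most

$$
\frac ub\,pb+\Big(1-\frac ub\Big)R_0 .
$$

For $u>b$, the old items sell nothing and demand is at most $m'$.

*(iii) Suppose $|H|=k$. Adding $H$ to an old assortment of revenue $R_0$ gives revenue at least $p\Delta+(1-\delta)R_0$.*

Indeed, $z=\delta\Delta\le\delta b$, so $\alpha(z)=1$ and $\psi(z)\ge1-\delta$.

**Step 2: Stacking levels.** A *schedule* consists of an initial mass $\bar m_0>0$ with $\rho\bar m_0\le1$, and pairs $(p_j,\Delta_j)$ for $j=1,\dots,J$, with $p_j\in[1,\rho]$. Write $\bar m_j:=\bar m_{j-1}+\Delta_j$. Each level is declared to be of one of two types:

- *free*, in which case $0<\Delta_j\le\bar m_{j-1}$ and $p_j\bar m_j\le1$;
- *binding*, in which case $\Delta_j=\bar m_{j-1}$ and $p_j\bar m_{j-1}\le1$.

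The *value* of the schedule is

$$
\Upsilon:=\rho\bar m_0+\sum_jp_j\Delta_j .
$$

Start with one item of price $\rho$ and sales $m_0=\bar m_0$. Add the levels by Step 1. The successive demand bounds $m_j=(1+\delta)m_{j-1}+\Delta_j$ satisfy

$$
\bar m_j\le m_j\le(1+\delta)^j\,\bar m_j .
$$

Use a large integer $k$ as the hidden-set size on free levels, and use $k^*:=\lceil(1+Jk)/\delta\rceil$ on binding levels. Give each binding level its own category, of capacity $k^*$.

Put the initial item and all free levels into one of these categories, and raise its capacity to $k^*+1+Jk\le(1+\delta)k^*$. If there is no binding level, impose no constraint. For a fixed schedule and fixed $\delta$, the number of items is $n=\Theta(k)$.

In the *null model*, all hidden sets are empty. On a binding level, a feasible assortment has $u\le(1+\delta)\Delta_j\le b$. By (ii) and induction, every feasible assortment earns at most $(1+\delta)^J$ in the null model.

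In the *planted model*, the hidden sets are independent and uniformly random of the prescribed sizes. Their union with the initial item is feasible. By (iii),

$$
\mathrm{OPT}\ge(1-\delta)^J\,\Upsilon .
$$

**Step 3: The two models are indistinguishable.** The models give identical answers at $S$ whenever $t\le\delta(u+\Delta)$ on every level, because then $z=u+t$ depends only on $|S\cap E|$.

Consider a level with hidden-set size $k'\ge k$, and let $s=|S\cap E|$. The condition holds if $|S\cap H|\le\delta(s+k')/2$. Apply (7) with $h=\lfloor\delta(s+k')/2\rfloor+1$. The failure probability is at most

$$
(2e/12)^h\le2^{-\delta k/2}.
$$

Fix the algorithm's random bits and run it on the null model. Its $Q$ queries and its output do not depend on the hidden sets. Except with probability $(Q+1)J2^{-\delta k/2}$, the planted model agrees with the null model at all these sets. In that case the algorithm returns the same set and earns at most $(1+\delta)^J$. In any case it earns at most $\rho m_J$.

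Averaging shows that, for some choice of the hidden sets,

$$
\frac{\mathbb E\,r(\hat S)}{\mathrm{OPT}}
\le\frac{(1+\delta)^J+(Q+1)J\,2^{-\delta k/2}\rho m_J}{(1-\delta)^J\,\Upsilon}.
$$

Take $\delta$ small, $Q\le2^{\delta k/4}$ and $k$ large. The right side is then arbitrarily close to $1/\Upsilon$.

**Step 4: Choosing the schedule.** It remains to find schedules with at most $C$ binding levels and value approaching $\Gamma_C(\rho)$. Each unused category can be filled with one item that never sells.

*Case $C\ge1$ and $\rho\ge\sigma:=2^{C-1}$.* Take $\bar m_0=1/\rho$. If $\rho>\sigma$, add $F$ free levels with

$$
p_j=\rho\,(\sigma/\rho)^{j/F},\qquad\bar m_j=1/p_j .
$$

For large $F$ these levels satisfy $\Delta_j\le\bar m_{j-1}$. Together they contribute $F\big(1-(\sigma/\rho)^{1/F}\big)$, which tends to $\ln(\rho/\sigma)$.

The mass is now $1/\sigma$. Add $C$ binding levels at prices $\sigma,\sigma/2,\dots,1$. Each doubles the mass and contributes exactly $1$. The value tends to

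$$
1+\ln(\rho/\sigma)+C=2+\ln\rho+(C-1)(1-\ln2).
$$

*Case $C=0$.* Use the same free levels with $\sigma=1$, and no binding level. The value tends to $1+\ln\rho$.

*Case $C\ge1$ and $\rho<2^{C-1}$.* Write $\rho=\lambda2^h$ with $1\le\lambda<2$ and an integer $0\le h\le C-2$. Take $\bar m_0=2^{-h-1}$. Add binding levels at prices

$$
\rho,\ 2^h,\ 2^{h-1},\ \dots,\ 1 .
$$

There are $h+2\le C$ of them. The initial item and the first level contribute $\lambda/2$ each, and every other level contributes $1$. The value is $h+1+\lambda=\Lambda(\rho)$. ∎

#### A.4.2 Proof of Theorem 7.2

Set

$$
J=\lceil\log_2n\rceil,\qquad\nu=6K/n,\qquad c=(a+2)J .
$$

Take $n$ large enough that $J\nu\le1$. For $j=0,\dots,J$, define slopes and intercepts

$$
\alpha_j=j\nu,\qquad b_j=c+2\nu n\,2^{-j}.
$$

Choose a uniformly random $K$-set $H$. For an assortment $S$, write $t=|S\cap H|$, $u=|S\setminus H|$ and $s=t+u$. Define

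$$
\chi(t,u):=\min\Big\{u,\ \min_j\big[(b_j-(1-\alpha_j)t)^++\alpha_ju\big]\Big\}.
$$

All prices equal one. Each offered item of $H$ has purchase probability $1/n$. Each other offered item has purchase probability $\chi(t,u)/(nu)$.

*Regularity.* The function $\chi$ is nonincreasing in $t$. It is concave in $u$ and vanishes at $u=0$, so $\chi/u$ is nonincreasing in $u$. This proves (R1). Moreover,

$$
n\,r(S)=n\,d(S)=\min\Big\{s,\ \min_j\big[\max\{b_j+\alpha_jt,\ t\}+\alpha_ju\big]\Big\}. \tag{8}
$$

This is nondecreasing in $t$ and $u$, and is at most $n$. Hence the model is a regular choice model. Its optimum is $r(H)=K/n$.

*Typical queries reveal only the size.* Let

$$
f(s):=\min\Big\{s,\ \min_j(b_j+\alpha_js)\Big\}.
$$

By (8), $n\,r(S)\ge f(s)$. We claim that equality holds whenever $t\le c+\nu s$.

Let $j$ minimize $b_j+\alpha_js$. If $j=0$, then $b_j\ge c+\nu s$ because $s\le n$. If $j\ge1$, comparison with index $j-1$ gives

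$$
\nu s\le b_{j-1}-b_j=b_j-c .
$$

In both cases $t\le b_j$. The $j$th term in (8) therefore equals $b_j+\alpha_js$, which proves the claim.

By (7), a fixed query has $t>c+\nu s$ with probability at most $(e/6)^c\le2^{-c}$. Run the algorithm against the answers $f(|S|)/n$, and count its output as one more query. Except with probability $(n^a+1)2^{-c}\le2/n^2$, all these answers are the true ones.

In that event the output earns at most $f(K)/n$, and

$$
\frac{f(K)}K\le\frac{b_J+\alpha_JK}K\le\frac{c+2}K+\frac{6JK}n=O_a\!\Big(\frac{\log n}{\sqrt n}\Big).
$$

Otherwise it earns at most $\mathrm{OPT}$. Averaging over $H$ gives a model on which the stated bound holds. ∎
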